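\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wnorm}[1]{\lVert #1\rVert_{\mathrm w}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Decompounding without independence:\\ minimax rates and two phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A process that jumps at the times of a Poisson process of intensity $\lambda$ is recorded at $n$ times spaced $\Delta$ apart. The jump sizes may be dependent, non-stationary or deterministic. The minimax rate for recovering their empirical distribution function in the uniform norm is determined up to logarithmic factors. It is $n^{-\kappa}$, where $2\kappa$ is a hitting probability of planar Brownian motion. When jumps cannot cancel exactly there are two phase transitions. For $\lambda\Delta<\log 2$ the rate is $n^{-1/2}$, and a functional central limit theorem holds for every stationary ergodic jump sequence. For $\log 2<\lambda\Delta<\pi$ the exponent lies strictly between $0$ and $1/2$, even for positive jumps, and no geometric rate of mixing restores the parametric rate. For $\lambda\Delta\ge\pi$ the jump law is not identifiable. The exponent is also found for a larger model that allows a hidden modulation of the intensity. The same exponents govern the joint distribution of consecutive jumps.
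\end{abstract}

\section{Introduction}

Take a Poisson process $(N_t)_{t\ge0}$ of intensity $\lambda>0$ and, independently of it, any sequence $Y=(Y_1,Y_2,\ldots)$ of real random variables. We study the process
\begin{equation}\label{model}
X_t=\sum_{j=1}^{N_t}Y_j,\qquad t\ge0 .
\end{equation}
It is a compound Poisson process when the $Y_j$ are independent and identically distributed (i.i.d.). We do not assume this.

An observer who follows the path up to time $T$ sees the jumps and can form their empirical distribution function $F_T$. This needs no model for the jumps, which matters when claim sizes are correlated or the inputs to a store depend on a hidden environment. Suppose instead that only the totals over $n$ consecutive periods of fixed length $\Delta$ are recorded, with $T=n\Delta$. Recovering the jump distribution from these totals is called \emph{decompounding}. The known solutions invert the L\'evy--Khintchine formula or an equivalent convolution identity, so they rely on independence to identify the target in the first place.

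For i.i.d.\ jumps, Coca \cite{C18} proved under mild conditions that aggregation costs only a larger asymptotic variance: a Donsker theorem holds at every value of $\theta:=\lambda\Delta$. We ask how much of this survives without independence, and we give a single formula that answers the question for all $\theta$. Let
\[
\mathcal K_\theta:=\{e^{\theta(z-1)}:|z|\le1\}.
\]
This set contains all values of the characteristic function of a compound Poisson increment. Start a planar Brownian motion at the origin and put
\[
\kappa(\theta):=\tfrac12\Pr\big(\text{it hits the circle }|\zeta-e^{-\theta}|=1-e^{-\theta}\text{ before }\mathcal K_\theta\big).
\]
Over all jump sequences without exact cancellations, the minimax risk for estimating $F_T$ in the uniform norm is $n^{-\kappa(\theta)}$ up to powers of $\log n$. The origin enters the circle at $\theta=\log2$, and $\mathcal K_\theta$ closes around the origin at $\theta=\pi$. Hence
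\[
\kappa=\tfrac12\ \text{ if }\theta\le\log2,\qquad 0<\kappa<\tfrac12\ \text{ if }\log2<\theta<\pi,\qquad \kappa=0\ \text{ if }\theta\ge\pi .
\]

No moment, smoothness, stationarity or mixing condition enters this result, and the estimator needs neither $\lambda$ nor a bandwidth. Below $\log 2$ we also prove a functional central limit theorem for stationary ergodic jumps. We further treat completely arbitrary sequences, including those with zero jumps. This model contains all Markov-modulated compound Poisson processes with bounded rates. The formula remains true there with the unit circle in place of the circle above, and the rate is then slower than $n^{-1/2}$ for every $\Delta>0$.

Our estimators are linear combinations of the empirical laws of sums of $k$ adjacent increments. Choosing the weights amounts to approximating the logarithm on $\mathcal K_\theta$ by a power series with small coefficients. The main difficulty is to show that no other use of the dependent sample does better. For this we perturb the law of the increments by an operator of rank two and take an operator logarithm. We then prove that the result is the law of a stationary jump sequence.

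Decompounding was introduced by Buchmann and Gr\"ubel \cite{BG03}, who inverted a convolution series. Their limit theorem holds in the unweighted uniform norm when $\theta<\log2$. Building on Neumann and Rei\ss{} \cite{NR09} and Nickl and Rei\ss{} \cite{NR12}, Coca \cite{C18} removed this restriction and attained the information bound of Trabs \cite{T15}. Later work includes adaptive density estimation \cite{C18b}, a Bernstein--von Mises theorem \cite{NS19} and decompounding on symmetric spaces \cite{K26}. The Poisson law of the counts is relaxed in \cite{BMP24,BP10,D13}. All of these papers assume independent jumps. In that setting $\log2$ only limits the convergence of a series, and $\pi$ only limits the use of the principal logarithm (see \cite[Section 2.3.2]{C18b}). Without independence both numbers become limits for every method. We know of no earlier minimax rate for \eqref{model} with dependent jumps.

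In technique the closest work is on population recovery. Moitra and Saks \cite{MS13} and Polyanskiy, Suresh and Wu \cite{PSW17} choose linear estimators by convex programming and bound the value of the programme by complex analysis; see also \cite{PW19}. We borrow this idea. A transition from a parametric to a slower rate occurs in \cite{PSW17} too, for independent observations and an affine generating function. Frequencies of patterns in an arbitrary string are estimated from many independent randomly deleted copies in \cite{CDLSS,MS22}, whereas we have a single aggregated record. Our example for $\theta\ge\pi$ is a version of the aliasing of Markov generators observed by Speakman \cite{S67}. Other borrowed devices are credited where they are used.

Section \ref{SecMain} sets up the notation, the models and the estimators, and states the results. Section \ref{SecProofs} develops three groups of auxiliary results and then deduces the theorems.

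\section{Main results}\label{SecMain}

\subsection{Definitions and notation}

The data are the increments $Z_i:=X_{i\Delta}-X_{(i-1)\Delta}$, $1\le i\le n$, and an estimator is a measurable function of them. We write $\theta=\lambda\Delta$, $T=n\Delta$, $S_0=0$ and $S_j=Y_1+\dots+Y_j$. The target is
\[
F_T(t):=\frac1{N_T}\sum_{j=1}^{N_T}\1\{Y_j\le t\},\qquad t\in\R,
\]
where $0/0:=0$ here and below. If $Y$ is stationary, $F$ denotes the distribution function of $Y_1$. Its $\psi$-mixing coefficient $\psi(j)$ is the least number such that
\[
|\Pr(A\cap B)-\Pr(A)\Pr(B)|\le\psi(j)\Pr(A)\Pr(B)
\]
for all $i$, all $A\in\sigma(Y_1,\ldots,Y_i)$ and all $B\in\sigma(Y_{i+j},Y_{i+j+1},\ldots)$.

We write $\norm\cdot_\infty$ for the supremum norm of a function, $\norm\cdot_p$ for the $L^p$ norm of a random variable, and $\wnorm f$ for the sum of the absolute values of the Taylor coefficients of $f$ at $0$. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $\theta$ and other fixed parameters, but not on $n$ or $Y$. Convergence in law in $\ell^\infty(\R)$, in the sense of \cite{VW96}, is written $\to^{\mathcal L}$.

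\subsection{Assumptions and estimators}

We consider two models. In both, $Y$ is independent of $(N_t)$.

\medskip
\noindent\textbf{Model 1.} The partial sums $S_0,S_1,\ldots$ are almost surely distinct. The intensity is unknown. We set $a:=e^{-\theta}$.

\smallskip
\noindent\textbf{Model 2.} The sequence $Y$ is arbitrary. The intensity is known. We set $a:=0$.
\medskip

Model 1 contains all positive sequences and all sequences with joint densities. In it an increment vanishes exactly when its interval contains no jump.

In Model 2 a zero increment may hide activity. By uniformisation, this model contains the pure-jump additive functionals of any Markov jump process with total rates at most $\lambda$, so only an upper bound on the rates has to be known. The intrinsic object is then the part of $F_T$ away from the origin. Our bounds for $\theta<\pi$ apply to it as well, since the hypotheses in the lower bound differ in the frequency of a non-zero jump size.

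We have omitted a drift $\gamma t$ from \eqref{model}. A known drift can be subtracted. If the jumps have joint densities, an unknown drift is found exactly outside an event of exponentially small probability, because $\gamma\Delta$ is the only value that two increments can share.

In either model we define
\begin{equation}\label{kappa}
\kappa:=\tfrac12\Pr\big(\text{planar Brownian motion from $0$ hits }\{|\zeta-a|=1-a\}\text{ before }\mathcal K_\theta\big).
\end{equation}

In Model 1 we discard the zero increments, and in Model 2 we retain all increments. Let $\tilde Z_1,\ldots,\tilde Z_m$ be those retained, in their original order. The numbers of jumps in successive retained intervals are i.i.d., with generating function and mean
\[
g(z)=g_\theta(z):=\frac{e^{\theta(z-1)}-a}{1-a},\qquad \mu:=g'(1)=\frac{\theta}{1-a}.
\]
Write $g(z)^k=\sum_l g_{k,l}z^l$. Our basic statistics are $P_{n,0}:=\1_{[0,\infty)}$ and
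\[
P_{n,k}(t):=\frac1m\sum_{i=0}^{m-k}\1\{\tilde Z_{i+1}+\dots+\tilde Z_{i+k}\le t\},\qquad k\ge1 .
\]
A sum of $k$ adjacent retained increments consists of $l$ adjacent jumps with probability $g_{k,l}$. Thus $\sum_kc_kP_{n,k}$ should be close to $F_T$ if $H(w)=\sum_kc_kw^k$ satisfies $H(g(z))\approx z$ and the $c_k$ are not too large. We balance the two requirements through the convex functional
\begin{equation}\label{LP}
\mathcal E_n(H,\vartheta):=\wnorm{H(g_\vartheta(z))-z}+n^{-1/2}\sum_{k\ge1}k^3|c_k| .
\end{equation}
The coefficient of $z$ shows that $\mathcal E_n\ge n^{-1/2}$.

In Model 2 let $\hat\theta:=\theta$. In Model 1 let $\hat\theta:=-\log(1-m/n)$ if $0<m<n$, and $\hat\theta:=1$ otherwise. For each of the finitely many values of $\hat\theta$, fix a real polynomial $\widehat H=\sum_k\hat c_kw^k$ that minimises $\mathcal E_n(\cdot,\hat\theta)$ up to a factor $2$. Our estimator is
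\[
\widehat F_n:=\sum_{k\ge0}\hat c_kP_{n,k}.
\]
In Model 1 with $\theta<\log2$ we can also use the Taylor series of the inverse of $g$. This gives
\begin{equation}\label{explicit}
\widetilde F_n:=\sum_{k\ge1}c_k(\hat\theta)P_{n,k},\qquad c_k(\vartheta):=\frac{(-1)^{k+1}(e^\vartheta-1)^k}{k\vartheta},
\end{equation}
which is the series of \cite{BG03} with convolution powers replaced by laws of adjacent sums.

\subsection{Minimax rates and a central limit theorem}

\subsubsection{Marginal estimation}

Let $\mathcal R_n:=\inf_{\hat F}\sup_Y\E\norm{\hat F-F_T}_\infty$, where the supremum is over the model and the infimum is over all estimators, including those that use $\theta$.

\begin{thm}\label{ThmMain}
Let $\kappa$ be given by \eqref{kappa}. The following hold as $n\to\infty$.
\begin{itemize}
\item[(a)] In Model 1 with $\theta<\log 2$, we have $\mathcal R_n\asymp n^{-1/2}$.
\item[(b)] In both models, for every $\theta<\pi$,
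\[
n^{-\kappa}(\log n)^{-5}\lesssim\mathcal R_n\lesssim n^{-\kappa}(\log n)^4 .
\]
\item[(c)] If $\theta\ge\pi$, there are two stationary ergodic sequences in Model 1 with different marginal laws for which $(Z_i)_{i\ge1}$ has the same law. In both models $\liminf_n\mathcal R_n\ge\pi/(8\theta)$.
\end{itemize}
The estimator $\widehat F_n$ attains the upper bounds. The lower bounds in (a) and (b) remain true if Model 1 is restricted to positive jumps and Model 2 to non-negative integer jumps.
\end{thm}

In the first regime the error has a Gaussian limit, however strong the dependence.

\begin{thm}\label{ThmCLT}
In Model 1, let $\theta<\log2$ and let $Y$ be stationary and ergodic. Then
\[
\sqrt n\,(\widetilde F_n-F_T)\to^{\mathcal L}\mathbb G\quad\text{in }\ell^\infty(\R),
\]
where $\mathbb G$ is a tight centred Gaussian process with covariance \eqref{cov}. Suppose moreover that $J^{-1/2}\sum_{j\le J}(\1\{Y_j\le\cdot\}-F)\to^{\mathcal L}\mathbb B$ as $J\to\infty$, with $\mathbb B$ tight. Then
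\[
\sqrt n\,(\widetilde F_n-F)\to^{\mathcal L}\mathbb G+\theta^{-1/2}\mathbb B,
\]
with $\mathbb G$ and $\mathbb B$ independent.
\end{thm}

\subsubsection{Discussion of Theorem \ref{ThmMain}}

Since $|g(z)|<1$ for $|z|\le1$, $z\ne1$, the set $\mathcal K_\theta\setminus\{1\}$ lies inside the circle in \eqref{kappa}. So $\kappa=1/2$ when the origin is on or outside the circle, that is, in Model 1 with $\theta\le\log2$. In the other cases $\kappa<1/2$. For $\theta<\pi$ the half-line $(-\infty,0]$ avoids $\mathcal K_\theta$, so $\kappa>0$. For $\theta\ge\pi$ the set $\mathcal K_\theta$ contains the circle $|\zeta|=e^{-\theta}$, so $\kappa=0$.

In Model 2 the loss for small $\theta$ is easy to quantify. The function $\Re\frac{1+\zeta}{1-\zeta}$ is bounded and harmonic between $\mathcal K_\theta$ and the unit circle. It equals $1$ at the origin, $0$ on the unit circle and $\theta^{-1}+O(\theta)$ on $\partial\mathcal K_\theta$, apart from the point $1$. Optional stopping gives $\kappa=\frac12-\frac\theta2+O(\theta^3)$.

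The loss of the parametric rate does not require long memory.

\begin{prop}\label{PropMix}
Consider Model 1 with $\theta>\log2$, or Model 2 with any $\theta$. For each $\rho\in(0,1)$ there is $\kappa_\rho<1/2$ such that, for large $n$,
\[
\inf_{\hat F}\sup_Y\E\norm{\hat F-F}_\infty\ge n^{-\kappa_\rho},
\]
where the supremum is over the stationary sequences in the model with $\psi(j)\le\rho^j$ for all $j\ge2$. If $\theta<\pi$, one can take $\kappa_\rho\to\kappa$ as $\rho\uparrow1$.
\end{prop}

In Model 1, therefore, every Donsker theorem for ergodic jumps transfers to the increments below $\log2$. Above $\log 2$ no estimator is uniformly $\sqrt n$-consistent, even over these mixing classes. We do not determine the exact exponent for a fixed $\rho$ or the exact power of $\log n$ in (b), and we make no efficiency claim for $\widetilde F_n$.

\subsubsection{Joint estimation}

The dependence itself can be recovered with the same exponent. For $t\in\R^d$ let
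\[
F_T^{(d)}(t):=\frac1{N_T}\sum_{j=1}^{N_T}\1\{Y_j\le t_1,\ldots,Y_{j+d-1}\le t_d\}.
\]

\begin{thm}\label{ThmJoint}
Let $d\ge1$ and $\theta<\pi$. In both models there are an estimator $\widehat F_n^{(d)}$ and a constant $C_d$ such that
\[
\sup_Y\E\norm{\widehat F^{(d)}_n-F_T^{(d)}}_\infty\lesssim n^{-\kappa}(\log n)^{C_d}.
\]
In Model 1 with $\theta<\log2$ one can take $C_d=0$.
\end{thm}

The exponent is optimal because $F_T$ is a marginal of $F_T^{(d)}$. Together with the ergodic theorem and Theorem \ref{ThmMain}(c), this shows that the law of the increments determines the whole law of $Y$, within the stationary ergodic sequences of either model, if and only if $\lambda\Delta<\pi$.

\section{Proofs}\label{SecProofs}

Section \ref{SecStoch} reduces the upper bounds to an approximation problem, which Section \ref{SecAnalytic} solves. Section \ref{SecHyp} constructs the hypotheses for the lower bounds. The remaining sections prove the stated results.

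\subsection{Uniform control of the adjacent sums}\label{SecStoch}

In this section we condition on $Y$ and treat it as deterministic. We begin with a standard chaining bound.

\begin{lem}\label{LemMax}
Let $\xi_1,\ldots,\xi_J$ satisfy $\norm{\sum_{j\in I}\xi_j}_4\le\sigma|I|^{1/2}$ for every set $I$ of indices, and let $x_1,\ldots,x_J\in\R^d$. Then, with the coordinatewise order,
\[
\Big\|\sup_{t\in\R^d}\Big|\sum_{j:\,x_j\le t}\xi_j\Big|\Big\|_4\le C(d)\,\sigma J^{1/2}.
\]
\end{lem}

\begin{proof}
Rank the points in each coordinate, breaking ties arbitrarily, and let $J\le2^L<2J$. The set $\{j:x_j\le t\}$ is an intersection of $d$ initial segments of ranks. Each segment is a disjoint union of dyadic blocks, at most one of each length $2^{L-p}$, $0\le p\le L$. For fixed $(p_1,\ldots,p_d)$, the intersections of blocks of these lengths partition the indices into sets $I$ with $|I|\le2J2^{-\max p_i}$. Therefore
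\[
\E\max_I\Big|\sum_{j\in I}\xi_j\Big|^4\le\sigma^4\sum_I|I|^2\le2\sigma^4J^22^{-\max p_i}.
\]
Now sum the fourth roots over $(p_1,\ldots,p_d)$.
\end{proof}

Let $K_1,K_2,\ldots$ be the numbers of jumps in the successive retained intervals, continued beyond time $T$, and let $\tau_i:=K_1+\dots+K_i$, $\tau_0:=0$. Then $\tilde Z_i=S_{\tau_i}-S_{\tau_{i-1}}$ and $N_T=\tau_m$. The variable $m$ is binomial with parameters $n$ and $1-a$, and is independent of $(K_i)$.

Put $V_j:=\#\{i\ge0:\tau_i=j\}$. The set $\{j:V_j>0\}$ is a renewal set whose gaps are Poisson variables conditioned to be positive. The non-zero $V_j$ are independent of this set and i.i.d.; they are geometric in Model 2 and equal to $1$ in Model 1. The hazard rate of a gap at any $k\ge1$ is
\[
\Big(\sum_{i\ge0}\frac{\theta^ik!}{(k+i)!}\Big)^{-1}\ge e^{-\theta}.
\]
We may thus generate $V$ from i.i.d.\ pairs $\omega_j$, $j\in\Z$. The first component of $\omega_j$ is uniform on $(0,1)$, and $j$ is a renewal if it is below the current hazard rate. The second component gives $V_j$ in that case. Call $j$ \emph{forced} if the uniform variable is at most $e^{-\theta}$. A forced index is a renewal whatever the past. So the same rule defines a two-sided stationary sequence $V^*$, in which $V_j^*$ depends only on the pairs from the last forced index up to $j$. It agrees with $V$ from the first positive forced index $j_*$ onwards.

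List the points of $V^*$ in increasing order, with multiplicity. For $k\ge1$ let $W^k_{j,l}$ be the number of points at $j$ whose $k$-th successor is at $j+l$. This is a function of $V_j^*,\ldots,V_{j+l}^*$, and $\sum_lW_{j,l}^k=V_j^*$. Comparing the ergodic theorem for $V^*$ with the law of large numbers for $(K_i)$ gives
\[
\E W_{j,l}^k=g_{k,l}/\mu .
\]
Let $\overline W{}^k_{j,l}$ denote the centred variable. By H\"older's and Markov's inequalities,
\[
\norm{W_{j,l}^k}_8\le\norm{V_j^*}_{16}\Pr(W_{j,l}^k>0)^{1/16}\lesssim g_{k,l}^{1/16}.
\]

We use martingale projections as in \cite{H73,W05}. Let $\Pi_i$ be the conditional expectation given $(\omega_j)_{j\le i}$ minus that given $(\omega_j)_{j<i}$. The norm $\norm{\Pi_iW^k_{0,l}}_4$ is at most the $L^4$ norm of the change in $W^k_{0,l}$ when $\omega_i$ is resampled. There is no change if $i>l$, or if $i<0$ and $(i,0]$ contains a forced index. Hence
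\begin{equation}\label{proj}
\sum_{i\in\Z}\norm{\Pi_iW_{0,l}^k}_4\le2\norm{W^k_{0,l}}_8\Big(l+1+\sum_{i\ge1}(1-e^{-\theta})^{i/8}\Big)\lesssim\sigma_{k,l}:=(l+1)g_{k,l}^{1/16}.
\end{equation}
Write $\overline W{}^k_{j,l}=\sum_i\Pi_{j+i}W^k_{j,l}$. For fixed $i$ the summands are martingale differences in $j$. Burkholder's inequality therefore gives, for every finite $I\subset\Z$,
\begin{equation}\label{moment}
\Big\|\sum_{j\in I}\overline W{}^k_{j,l}\Big\|_4\lesssim\sigma_{k,l}|I|^{1/2},\qquad\text{where}\quad\sum_{l\ge0}\sigma_{k,l}\lesssim k^2 .
\end{equation}
The last bound follows from $g_{k,l}\le\min\{1,g(2)^k2^{-l}\}$.

\begin{lem}\label{LemLag}
Let $J:=\lceil n\theta\rceil$ and $D_l(t):=J^{-1}\sum_{j=0}^{J-1}\1\{S_{j+l}-S_j\le t\}$. Put $E_k:=\norm{P_{n,k}-\sum_lg_{k,l}D_l}_\infty$. Then $E_0=0$ and, uniformly in $k\ge1$,
\[
\norm{E_k}_4\lesssim k^2n^{-1/2},\qquad\E\norm{D_1-F_T}_\infty\lesssim n^{-1/2}.
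\]
\end{lem}

\begin{proof}
Let $A_k(t):=\sum_{j=0}^{J-1}\sum_lW^k_{j,l}\1\{S_{j+l}-S_j\le t\}$. Applying \eqref{moment} and Lemma \ref{LemMax} for each $l$ shows that $\norm{\mu A_k/J-\sum_lg_{k,l}D_l}_\infty$ has $L^4$ norm $O(k^2n^{-1/2})$.

If $V^*$ is replaced by $V$, then $A_k(t)$ becomes the sum of $\1\{S_{\tau_{i+k}}-S_{\tau_i}\le t\}$ over the $i$ with $\tau_i<J$. Consequently
\[
\norm{mP_{n,k}-A_k}_\infty\le k+\Big|m-\sum_{j=0}^{J-1}V_j^*\Big|+2\sum_{0\le j<j_*}(V_j+V_j^*).
\]
The last term has finite moments. Both $m$ and $\sum_{j=0}^{J-1}V_j^*$ are within $O(\sqrt n)$ of $J/\mu$ in $L^4$, the latter by \eqref{moment} with $k=1$. Since $\norm{P_{n,k}-\mu mP_{n,k}/J}_\infty\le|1-\mu m/J|$, the first claim follows. The second follows from $\norm{D_1-F_T}_\infty\le2|N_T-J|/J$.
\end{proof}

\subsection{Harmonic measure and approximation of the logarithm}\label{SecAnalytic}

Put $w_0:=-a/(1-a)\le0$. The function $g$ maps the strip $|\operatorname{Im}z|<\pi/\theta$ conformally onto $\C\setminus(-\infty,w_0]$, with inverse
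\begin{equation}\label{Lambda}
\Lambda(w):=1+\frac1\theta\log\frac{w-w_0}{1-w_0}=1+\frac1\theta\int_{-\infty}^{w_0}\Big(\frac1{1-u}+\frac1{u-w}\Big)du .
\end{equation}
In Model 1, $|w_0|<1$ if and only if $\theta>\log2$. In Model 2, $w_0=0$.

For $\theta\rho<\pi$ let $G_\rho:=g(\{|z|\le\rho\})$, a subset of $\{|w|\le g(\rho)\}$. For $R>\max\{g(\rho),|w_0|\}$ the domain
\[
\Omega_{\rho,R}:=\{|w|<R\}\setminus G_\rho
\]
is doubly connected, has analytic boundary and contains $(-R,w_0]$. Let $h_{\rho,R}$ be the harmonic function on it with boundary values $1$ on $|w|=R$ and $0$ on $\partial G_\rho$. Below, $\rho$ stays in a compact subset of $(0,\pi/\theta)$ and $R\le2$.

\begin{lem}\label{LemPsi}
For each $s\ge1$ there is a function $\Psi$, holomorphic and zero-free near $\overline\Omega_{\rho,R}$, such that $|\Psi|\asymp\exp(s\,h_{\rho,R})$ uniformly in $s,\rho,R$. Moreover $|\Psi|=1$ on $\partial G_\rho$, $\Psi(\bar w)=\overline{\Psi(w)}$, and $\Psi$ is positive and decreasing on $(-R,w_0]$.
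\end{lem}

\begin{proof}
Let $\chi$ map $\Omega_{\rho,R}$ conformally onto an annulus $1<|\zeta|<e^b$, with inner boundary going to inner boundary. It extends across the analytic boundary, and $\log|\chi|=b\,h_{\rho,R}$. Since $G_\rho$ contains a fixed disc and $R\le2$, monotonicity of the modulus gives $b\lesssim1$. The map is unique up to rotation and the domain is symmetric, so we can arrange $\chi(\bar w)=\overline{\chi(w)}$. Then $\chi$ is real, non-zero and injective on $(-R,w_0]$, and $|\chi(-R)|=e^b$. After a change of sign it is positive and decreasing there. Take $\Psi:=\chi^{\lceil s/b\rceil}$.
\end{proof}

The affine map $w\mapsto a+(1-a)w$ shows that $2\kappa$ is the probability that Brownian motion from $w_0$ hits the unit circle before $G_1$. These two sets touch at $1$. The next lemma shows that the resulting cusp is harmless.

\begin{lem}\label{LemStab}
Let $\theta<\pi$ and $|w_0|\le1$. If $\delta$ is small and $|\rho-1|,|R-1|\le\delta$, then $|h_{\rho,R}(w_0)-2\kappa|\lesssim\delta$.
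\end{lem}

\begin{proof}
For $|z|\le1$ we have
\[
1-|g(z)|\ge g_{1,1}+g_{1,2}-|g_{1,1}+g_{1,2}z|\gtrsim|1-z|^2\gtrsim|1-g(z)|^2 .
\]
Applying this at a point of $G_1$ nearest to $w$ gives
\begin{equation}\label{cusp}
(1-|w|)+\operatorname{dist}(w,G_1)\gtrsim|1-w|^2,\qquad|w|\le1 .
\end{equation}
Run Brownian motion from $w_0$. We compare the event that it hits the unit circle before $G_1$ with the event that it hits $|w|=R$ before $G_\rho$. Let $w_*$ be its first position outside $O:=\{|w|<1-\delta\}\setminus G_{1+\delta}$, and put $D:=|1-w_*|^2$. None of the four sets is hit earlier. We claim that, given $w_*$, the two events differ with probability $O(\delta/D)$. We may assume that $D/\delta$ is large.

If $|w_*|\ge1-\delta$, then by \eqref{cusp} the point $w_*$ is at distance at least $cD$ from $G_{1+\delta}$. Both events then occur if the motion reaches $\{|w|\ge1+\delta\}$ before travelling that far. If instead $w_*\in G_{1+\delta}$, it is at distance at least $cD$ from $\{|w|\ge1-\delta\}$. Both events then fail if the motion reaches $G_{1-\delta}$ before travelling that far.

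In each case the set to be reached is within $O(\delta)$ of $w_*$ and satisfies a uniform interior ball condition. It thus contains a disc of radius $c'D$ within $O(\delta)$ of $w_*$, where $c'<c/4$ is fixed. The probability of leaving the concentric disc of twice the radius before hitting this disc is $\log(1+O(\delta/D))/\log2$. This proves the claim.

It remains to show that $\E D^{-1}\lesssim1$. This is trivial if $w_0\notin O$. Otherwise let $f(w):=1/(1-w)$, which is bounded and holomorphic near $\overline O$. The set $G_1$ contains a disc internally tangent to the unit circle at $1$, and $f$ maps this disc onto a half-plane $\Re f\ge C$. So $0\le\Re f\le C$ on $\overline O$. Optional stopping for $\Re(f^2)$ now gives
\[
\E D^{-1}=\E|f(w_*)|^2=2\,\E(\Re f(w_*))^2-f(w_0)^2\le2C^2.\qedhere
\]
\end{proof}

The approximants come from the quenching device of Carleman, Goluzin and Krylov; see \cite{A93}.

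\begin{lem}\label{LemApprox}
Let $\theta<\pi$ and $|w_0|\le1$. For small $\delta>0$ put $\rho:=1+2\delta$, $R:=g(1+3\delta)$ and $h:=h_{\rho,R}(w_0)$. For each $s\ge1$ there is a real power series $H_s=\sum_kc_kw^k$ such that, uniformly in $s$, $\delta$ and $k$,
\[
|c_k|\lesssim e^{s(1-h)}R^{-k},\qquad\wnorm{H_s(g(z))-z}\lesssim\delta^{-2}e^{-sh}.
\]
\end{lem}

\begin{proof}
By \eqref{Lambda},
\[
\Lambda(w)=1+\frac1\theta\log\frac{w+R}{1-w_0}-\frac1\theta\int_{-R}^{w_0}\frac{du}{w-u}.
\]
Take $\Psi$ from Lemma \ref{LemPsi}. For $u\in(-R,w_0]$ and $w$ in the interior of $G_\rho$, the residue theorem gives
\[
\frac1{w-u}=\frac1{2\pi i}\Big(\oint_{|\zeta|=R}-\oint_{\partial G_\rho}\Big)\frac{\Psi(\zeta)\,d\zeta}{\Psi(u)(\zeta-u)(w-\zeta)} .
\]
Define $H_s$ by substituting this in the previous display and keeping only the integral over $|\zeta|=R$. We have $\Psi(u)\ge\Psi(w_0)\gtrsim e^{sh}$, and $\int_{-R}^{w_0}\oint_{|\zeta|=R}|\zeta-u|^{-1}|d\zeta|\,du\lesssim1$. Expanding $(w-\zeta)^{-1}$ in powers of $w$ gives the bound on $c_k$. The coefficients are real by symmetry.

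In the omitted integral, $|\Psi(\zeta)|=1$ and $|\zeta-u|\gtrsim1$. Also $|w-\zeta|\gtrsim\delta$ for $w\in G_{1+\delta}$. Hence $|H_s(g(z))-z|\lesssim\delta^{-1}e^{-sh}$ for $|z|\le1+\delta$, and Cauchy's estimates finish the proof.
\end{proof}

\subsection{Two jump sequences with nearly the same increments}\label{SecHyp}

In this section $\tilde Z_i$ stands for $S_{\tau_i}-S_{\tau_{i-1}}$, where the group sizes $K_i$ have generating function $g$. For the $g$ of Model 1, this corresponds to an observer who is told which intervals are empty.

\begin{prop}\label{PropHyp}
Suppose $|w_0|<1$, and fix $\rho_*\in(0,1]$ with $\theta\rho_*<\pi$. For large $n$ put
\[
r:=1/\log n,\qquad\rho:=\min\{\rho_*,1-r\},\qquad R:=g(1-r)^{3/4},\qquad h:=h_{\rho,R}(w_0).
\]
Then $h$ is bounded away from $1$. Moreover, there are stationary $\N_0$-valued sequences $Y^0$ and $Y^1$, with marginal distribution functions $F^0$ and $F^1$, such that
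\begin{itemize}
\item[(i)] $Y^0$ is i.i.d., and $Y^1$ has $\psi(j)\lesssim r^2\rho^{j-1}$ for all $j\ge1$;
\item[(ii)] the total variation distance between the two laws of $(\tilde Z_1,\ldots,\tilde Z_n)$ tends to $0$;
\item[(iii)] $|F^1(2)-F^0(2)|\gtrsim n^{-h/2}(\log n)^{-5}$.
\end{itemize}
\end{prop}

\begin{proof}
Note that $g(\rho)<R\to1$. The hitting probability $h_{\rho,R}(w_0)$ increases when $\rho$ and $R$ decrease, so comparison with one fixed domain bounds $h$ away from $1$. Take $\Psi$ from Lemma \ref{LemPsi} with $s:=\frac12\log n$.

\medskip
\noindent\emph{Step 1: the operators.} Let $p_y$, $y\ge1$, be probabilities proportional to $2^{-y}(1+y)^{-2}$. Let $Y^0$ be i.i.d.\ with generating function
\[
f(x):=1-r+r\sum_{y\ge1}p_yx^y .
\]
Let $\mathcal V$ be the $L^2$ space of the unit circle with normalised arc length, and let $A$ be multiplication by $\rho\zeta$ on $\mathcal V$. Call an element real if its Fourier coefficients are real. Let $\alpha\in\mathcal V$ be the constant $1$, and let $\beta$ be the linear functional given by integration against
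\[
\frac{\rho\zeta\,g'(\rho\zeta)}{\mu\,\Psi(g(\rho\zeta))}.
\]
Then $\beta$ is real and has norm at most $1$. For $\phi$ holomorphic near $\partial G_\rho$, the substitution $w=g(\rho\zeta)$ gives
\begin{equation}\label{beta}
\beta\big(\phi(g(A))\alpha\big)=\frac1{2\pi i\mu}\oint_{\partial G_\rho}\frac{\phi(w)}{\Psi(w)}\,dw .
\end{equation}
On $\C\oplus\mathcal V$, with unit vector $e:=(1,0)$, define
\[
M^0(x):=\begin{pmatrix}f(x)&0\\0&A\end{pmatrix},\qquad
Q(x):=\begin{pmatrix}g(f(x))&r^2(x-x^2)\beta\\ r^2(x-x^2)\alpha&g(A)\end{pmatrix}.
\]
The series $Q$ will describe the increments, and $\Lambda(Q)$ the jumps.

We work with operator power series $B(x)=\sum_yB_yx^y$, normed by $\sup_y2^y(1+y)^2\norm{B_y}$. Up to a constant factor this is a Banach algebra norm, and evaluation at $|x|\le1$ is continuous. In this norm
\[
g(M^0)=1\oplus g(A)+O(r),\qquad Q=g(M^0)+O(r^2).
\]
The operator $1\oplus g(A)$ is normal, with spectrum in $\{1\}\cup G_{\rho_*}$. Fix a contour in $\C\setminus(-\infty,w_0]$, symmetric about the real axis, that surrounds this set. By Neumann series, the resolvents of $g(M^0)$ and $Q$ exist in the algebra along the contour, are bounded, and differ by $O(r^2)$. For $|x|\le1$ the spectra of $g(M^0(x))$ and $Q(x)$ lie inside the contour.

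Define $M:=\Lambda(Q)=\sum_yM_yx^y$ by the Cauchy integral. Its coefficients are real. The same integral applied to $g(M^0)$ returns $M^0$, since $\Lambda\circ g$ is the identity near the spectrum of $M^0(x)$. As $Q(x)=g(M^0(x))$ at $x=0$ and $x=1$, we obtain
\begin{equation}\label{Mprops}
\begin{gathered}
g(M(x))=Q(x),\qquad M_0=(1-r)\oplus A,\qquad\sum_yM_y=1\oplus A,\\
\norm{M_y-(rp_y\oplus0)}\lesssim r^2p_y\quad(y\ge1).
\end{gathered}
\end{equation}

\medskip
\noindent\emph{Step 2: positivity and mixing.} As in the operator description of stochastic processes \cite{He65,J00}, positivity will follow from an invariant cone. Let $\mathcal C$ consist of the real vectors $(t,v)$ with $\norm v\le C_1rt$, where $C_1$ is a large constant and $n$ is so large that $C_1r\le1$. The operator $M_0$ preserves $\mathcal C$ because $\rho\le1-r$. For $y\ge1$ and $(t,v)\in\mathcal C$, \eqref{Mprops} gives
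\[
M_y(t,v)=(rp_yt,0)+O(r^2p_yt),
\]
with a constant independent of $C_1$. So $M_y$ preserves $\mathcal C$ too. The same holds for the adjoints. Therefore the numbers
\[
\Pr(Y^1_1=y_1,\ldots,Y^1_j=y_j):=\langle e,M_{y_1}\cdots M_{y_j}e\rangle
\]
are non-negative. Since $\sum_yM_y$ and its adjoint fix $e$, they define a stationary probability law.

Consider two finite words separated by $j-1$ unspecified letters, and let $B$ and $B'$ be the corresponding products of operators. Then $B^*e=(t,v)$ and $B'e=(t',v')$ belong to $\mathcal C$, and $t,t'$ are the probabilities of the two words. Their joint probability is $tt'+\langle v,A^{j-1}v'\rangle$. This differs from $tt'$ by at most $C_1^2r^2\rho^{j-1}tt'$, which proves (i).

\medskip
\noindent\emph{Step 3: the law of the increments.} Under $Y^0$ the $\tilde Z_i$ are i.i.d., with probabilities $q_z>0$ given by $g(f(x))=\sum_zq_zx^z$. Here $q_0=g(1-r)$ and $q_1,q_2\gtrsim r$. Under $Y^1$, averaging over the group sizes gives
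\[
\E\prod_{i=1}^nx_i^{\tilde Z_i}=\E\langle e,M(x_1)^{K_1}\cdots M(x_n)^{K_n}e\rangle=\langle e,Q(x_1)\cdots Q(x_n)e\rangle .
\]
Expand the last product according to its excursions from $\C$ into $\mathcal V$. Put $d_k:=\beta(g(A)^k\alpha)$ and $\eta(z):=r^2(\1\{z=1\}-\1\{z=2\})/q_z$. The likelihood ratio is
\[
L=\sum_{\mathcal I}\ \prod_{[i,i']\in\mathcal I}\Big(d_{i'-i-1}\,\eta(\tilde Z_i)\,\eta(\tilde Z_{i'})\prod_{i<j<i'}\frac{\1\{\tilde Z_j=0\}}{q_0}\Big),
\]
where $\mathcal I$ runs over the families of disjoint intervals $[i,i']$ with $1\le i<i'\le n$. The empty family contributes $1$.

A family is determined by its set of endpoints. So for two distinct families some index is an endpoint of exactly one. Under $Y^0$ the variable $\eta(\tilde Z_i)$ is centred and vanishes when $\tilde Z_i=0$. Hence the terms of $L$ are orthogonal. With $v_*:=\E_0\,\eta(\tilde Z_1)^2\lesssim r^3$, where $\E_0$ is expectation under $Y^0$, we get
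\[
\E_0L^2\le\exp\Big(nv_*^2\sum_{k\ge0}d_k^2q_0^{-k}\Big).
\]
Moving the contour in \eqref{beta} to $|w|=R$ gives $|d_k|\lesssim e^{-s}R^k=n^{-1/2}q_0^{3k/4}$. Since $1-q_0\asymp r$, the exponent is $O(r^5)$. This proves (ii).

\medskip
\noindent\emph{Step 4: the marginal laws.} For real $u\le w_0$ let $\Upsilon(u):=\beta((u-g(A))^{-1}\alpha)$. The Schur complement formula gives
\[
\langle e,(u-Q(x))^{-1}e\rangle=\frac1{u-g(f(x))-r^4(x-x^2)^2\Upsilon(u)} .
\]
Inserting this into \eqref{Lambda}, we find that as $x\to0$
\[
\langle e,M(x)e\rangle-f(x)=x^2\,\frac{r^4}\theta\int_{-\infty}^{w_0}\frac{\Upsilon(u)}{(u-q_0)^2}\,du+O(x^3).
\]
Thus the two marginal laws have the same masses at $0$ and $1$, and $F^1(2)-F^0(2)$ is the displayed coefficient of $x^2$. By \eqref{beta} and the residue theorem, for $u\ne-R$,
\[
\mu\Upsilon(u)=\frac{\1\{u>-R\}}{\Psi(u)}+\frac1{2\pi i}\oint_{|w|=R}\frac{dw}{\Psi(w)(u-w)} .
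\]
The contour integral is $O(e^{-s})$, up to a logarithmic singularity at $u=-R$. So it contributes $O(e^{-s})$ to the integral over $u$.

The first term is non-negative. The point $w_0$ stays at a positive distance from $\partial\Omega_{\rho,R}$, so the gradient of $h_{\rho,R}$ is bounded near it. Hence $\Psi(u)\lesssim e^{sh}$ on $[w_0-1/s,w_0]$, and the first term contributes at least a constant times $e^{-sh}/s$. This dominates $e^{-s}$ because $h$ is bounded away from $1$. Therefore $|F^1(2)-F^0(2)|\gtrsim r^4e^{-sh}/s$, which is (iii).
\end{proof}

\subsection{Proof of Theorem \ref{ThmMain} and Proposition \ref{PropMix}}\label{SecProofMain}

\noindent\emph{Upper bounds.} Condition on $Y$. Let $\mathcal E_n^*:=\inf_H\mathcal E_n(H,\theta)$. By truncation, the infimum is unchanged if we admit power series with $\sum_kk^3|c_k|<\infty$. Put
\[
\xi:=\sqrt n\,\wnorm{g_{\hat\theta}-g_\theta},\qquad\xi':=\sup_{k\ge1}\sqrt n\,k^{-3}E_k .
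\]
In Model 2, $\xi=0$. In Model 1, the map $\vartheta\mapsto g_\vartheta$ is bounded and locally Lipschitz for $\wnorm\cdot$. So $\xi\lesssim\sqrt n\,|m/n-(1-e^{-\theta})|$, which has bounded moments. Lemma \ref{LemLag} gives $\E(\xi')^4\lesssim\sum_kk^{-4}<\infty$.

Since $\wnorm{g_{\hat\theta}^k-g_\theta^k}\le k\xi/\sqrt n$, the values $\mathcal E_n(H,\theta)$ and $\mathcal E_n(H,\hat\theta)$ are within a factor $1+\xi$ of each other for every $H$. Hence $\mathcal E_n(\widehat H,\theta)\le2(1+\xi)^2\mathcal E_n^*$. Now
\[
\widehat F_n-D_1=\sum_k\hat c_k\Big(P_{n,k}-\sum_lg_{k,l}D_l\Big)+\sum_l\Big(\sum_k\hat c_kg_{k,l}-\1\{l=1\}\Big)D_l ,
\]
so $\norm{\widehat F_n-D_1}_\infty\le(1+\xi')\mathcal E_n(\widehat H,\theta)$. By the Cauchy--Schwarz inequality and Lemma \ref{LemLag},
\begin{equation}\label{oracle}
\sup_Y\E\norm{\widehat F_n-F_T}_\infty\lesssim\mathcal E_n^* .
\end{equation}

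In case (a), $|w_0|>1$, so the Taylor coefficients $c_k(\theta)$ of $\Lambda$ decay geometrically. Taking $H=\Lambda$ gives $\mathcal E_n^*\lesssim n^{-1/2}$. In the remaining cases with $\theta<\pi$, apply Lemma \ref{LemApprox} with $\delta=1/\log n$ and $s=\frac12\log n$. Since $R-1\asymp\delta$, Lemma \ref{LemStab} gives $e^{-sh}\asymp n^{-\kappa}$, and
\[
\mathcal E_n^*\lesssim e^{-sh}\Big(\delta^{-2}+\sum_kk^3R^{-k}\Big)\lesssim n^{-\kappa}(\log n)^4 .
\]

\medskip
\noindent\emph{The lower bound when $\kappa=1/2$.} Let the $Y_j$ be i.i.d.\ uniform on $\{1,2\}$. Condition on the data and on the jumps inside all increments different from $2$. Each of the $n'$ increments equal to $2$ is then, independently, a single jump with a fixed probability in $(0,1)$. So the number $n_2$ of jumps of size $2$ is a constant plus a binomial variable with $n'$ trials. Moreover $F_T(1)=(X_T-2n_2)/(X_T-n_2)$ is monotone in $n_2$, with slope at least $1/X_T$ in absolute value. The conditional risk of any estimator is therefore at least a constant times $\sqrt{n'}/X_T$. Both $n'$ and $X_T$ are of order $n$ with probability tending to one, so $\mathcal R_n\gtrsim n^{-1/2}$.

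\medskip
\noindent\emph{The lower bound in (b) when $|w_0|<1$.} Take $\rho_*=1$ in Proposition \ref{PropHyp}. By Lemma \ref{LemStab},
\[
\epsilon_n:=|F^1(2)-F^0(2)|\gtrsim n^{-\kappa}(\log n)^{-5},
\]
which is of larger order than $n^{-1/2}$. By (i), $\sum_j\psi(j)\lesssim1$. Since $N_T$ is independent of $Y$, it follows that $\E|F_T(5/2)-F^b(2)|\lesssim n^{-1/2}$ under $Y^b$, $b=0,1$.

Given an estimator $\hat F$, let $\varphi$ be the test that selects the $b$ for which $F^b(2)$ is nearer to $\hat F(5/2)$. If the larger error probability of $\varphi$ is bounded below, the maximal risk of $\hat F$ is at least a constant times $\epsilon_n$. In Model 2 such a bound follows from (ii).

In Model 1 we must make the jumps positive without revealing the counts. For an increasing sequence $(u_j)_{j\ge0}$ in $(0,1/2)$, replace $Y^b_j$ by
\begin{equation}\label{noise}
Y_j^b+u_j-u_{j-1}.
\end{equation}
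These jumps are positive, and $F_T(5/2)$ is unchanged. Let $\mathcal D$ consist of the pattern of non-empty intervals and the unperturbed sums $\tilde Z_1,\ldots,\tilde Z_m$. The pattern is independent of $(\tilde Z_i)$. So by (ii), the two laws of $\mathcal D$ are at total variation distance $o(1)$. The test is a function $\varphi(\mathcal D;u_{\tau_0},\ldots,u_{\tau_m})$, where $\tau_0<\dots<\tau_m$.

We choose $(u_j)$ by Ramsey's theorem, in the manner of \cite{MSM85}. Fix a finite set $\mathfrak D$ that contains $\mathcal D$ with probability at least $0.9$ under both hypotheses, and fix any increasing sequence in $(0,1/2)$. Colour each of its subsets $v_0<\dots<v_n$ by the vector
\[
\big(\varphi(D;v_0,\ldots,v_{m(D)})\big)_{D\in\mathfrak D}.
\]
There are finitely many colours, so some infinite subsequence has all its subsets of size $n+1$ of the same colour. Take it as $(u_j)$. On $\{\mathcal D\in\mathfrak D\}$ the test is now a function of $\mathcal D$ alone. Its two error probabilities thus sum to at least $0.8-o(1)$. This completes the proof of (a) and (b).

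\medskip
\noindent\emph{Proposition \ref{PropMix}.} Decreasing $\rho$ shrinks the class, so we may assume $\theta\rho<\pi$. Apply Proposition \ref{PropHyp} with $\rho_*=\rho$. For large $n$ both sequences satisfy the mixing condition, and in Model 2 we use them as they are.

In Model 1 we use \eqref{noise} with independent i.i.d.\ variables $u_j$, uniform on $(0,1/2)$. The new sequences are stationary and have distinct partial sums. Their marginal distribution functions equal $F^b(2)$ at $5/2$, and $\psi(j)$ has not increased for $j\ge2$. The $u_{\tau_i}$ are i.i.d.\ and independent of $\mathcal D$, so the laws of the data remain at distance $o(1)$.

In both models the two-point argument gives a lower bound of order $n^{-h/2}(\log n)^{-5}$, with $h$ bounded away from $1$. If $\theta<\pi$, Lemma \ref{LemStab} gives $h\le2\kappa+O(1-\rho)$ for large $n$, which proves the last assertion.

\medskip
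\noindent\emph{Part (c).} Put $\rho:=\pi/\theta\le1$. Let $(\xi_j^\pm)_{j\ge0}$ be the stationary Markov chain on $\{0,1,2,3\}$ that moves by $\pm1$ modulo $4$ with probability $\rho$, and otherwise moves to a uniformly chosen state. In the Fourier basis of $\Z/4\Z$, its transition matrix $B_\pm$ is diagonal with entries $1,\pm i\rho,-\rho,\mp i\rho$. Since $\theta\rho=\pi$, we have $e^{\theta B_+}=e^{\theta B_-}$. So $g(B_+)=g(B_-)$ for the $g$ of Model 1.

With i.i.d.\ $u_j$ as above, put $Y_j^\pm:=\xi_j^\pm-\xi_{j-1}^\pm+u_j-u_{j-1}$. These sequences are stationary and ergodic and belong to Model 1. The increments are a function of three independent objects: the pattern of non-empty intervals, the chain $(\xi^\pm_{\tau_i})$ with transition matrix $g(B_\pm)$, and the i.i.d.\ sequence $(u_{\tau_i})$. Their law is therefore the same for both signs.

However, $Y_1^\pm\le-5/2$ exactly when the chain moves from $3$ to $0$. The two values of $F(-5/2)$ thus differ by $\rho/4$. The ergodic theorem and the triangle inequality give $\liminf_n\mathcal R_n\ge\rho/8$. \qed

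\subsection{Proof of Theorem \ref{ThmCLT}}

Extend $Y$ to a two-sided stationary sequence. The objects $Y$, $\omega$ and $m$ are independent. The sequence $(Y_j,\omega_j)$ is ergodic, since $\omega$ is i.i.d. Write $c_k=c_k(\theta)$ and put
\[
W_{j,l}:=\sum_kc_kW_{j,l}^k,\qquad\overline W_{j,l}:=W_{j,l}-\E W_{j,l},\qquad\Xi_j(t):=\sum_l\overline W_{j,l}\big(\1\{S_{j+l}-S_j\le t\}-F(t)\big).
\]
As $\Lambda(g(z))=z$ and $\Lambda(1)=1$, we have $\E W_{j,l}=\1\{l=1\}/\mu$ and $\sum_lW_{j,l}=V_j^*$. The $c_k$ decay geometrically, so
\begin{equation}\label{summable}
\sum_{k,l}|c_k|\sigma_{k,l}<\infty .
\end{equation}

\medskip
\noindent\emph{Linearisation.} All remainders below are uniform in $t$. In Model 1, $i<m$ if and only if $\tau_i<N_T$. Therefore
\[
m\Big(\sum_kc_kP_{n,k}(t)-F_T(t)\Big)=\sum_{j=0}^{N_T-1}\sum_lW_{j,l}\big(\1\{S_{j+l}-S_j\le t\}-F_T(t)\big)+O_{\Pr}(1).
\]
The remainder accounts for the indices $j<j_*$ and for at most $k$ incomplete sums at each lag $k$. We make three replacements on the right-hand side.

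First, replacing $W$ by $\overline W$ changes nothing, by the definition of $F_T$. Second, we replace $N_T$ by $J=\lceil n\theta\rceil$ in the range of summation. With probability tending to one, $|N_T-J|\le n^{2/3}$. Apply Lemma \ref{LemMax} to the points $(j,S_{j+l}-S_j)\in\R^2$ with $|j-J|\le n^{2/3}$. By \eqref{moment} and \eqref{summable}, the cost is $O_{\Pr}(n^{1/3})$. Third, we replace $F_T$ by $F$. This costs $o_{\Pr}(\sqrt n)$, by \eqref{moment} and the Glivenko--Cantelli theorem for ergodic sequences.

The same theorem and Lemma \ref{LemLag} show that $P_{n,k}(t)\to\Pr(S_{\tau_k}\le t)$ uniformly in $t$, in probability. The first two derivatives of $c_k(\vartheta)$ decay geometrically in $k$, uniformly for $\vartheta$ near $\theta$. With $\Gamma(t):=\sum_kc_k'(\theta)\Pr(S_{\tau_k}\le t)$, we conclude that
\begin{equation}\label{linear}
\sqrt n\,(\widetilde F_n-F_T)=\frac\mu{\sqrt{\theta J}}\sum_{j=0}^{J-1}\Xi_j+\sqrt n\,(\hat\theta-\theta)\,\Gamma+o_{\Pr}(1).
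\end{equation}
The variable $\sqrt n(\hat\theta-\theta)$ is independent of $(Y,\omega)$ and asymptotically centred normal with variance $e^\theta-1$.

\medskip
\noindent\emph{Finite-dimensional distributions.} Let $\xi_j$ be a fixed finite linear combination of values of $\Xi_j$, and include $Y$ in the conditioning that defines $\Pi_i$. By \eqref{proj} and \eqref{summable}, $\xi_0=\sum_i\Pi_i\xi_0$ with $\sum_i\norm{\Pi_i\xi_0}_2<\infty$. Following \cite{H73}, put $\xi_j^*:=\sum_i\Pi_j\xi_{j-i}$. These are stationary ergodic martingale differences. By orthogonality and dominated convergence,
\[
\Big\|\sum_{j=0}^{J-1}(\xi_j-\xi_j^*)\Big\|_2\le\sum_i\big(2\min\{|i|,J\}\big)^{1/2}\norm{\Pi_i\xi_0}_2=o(\sqrt J).
\]
By the ergodic theorem, the averaged conditional variances of the $\xi_j^*$ converge almost surely to $\E(\xi_0^*)^2=\sum_{j\in\Z}\E\xi_0\xi_j$, and the conditional Lindeberg condition holds almost surely. So the martingale central limit theorem \cite[Corollary 3.1]{HH80} applies under the conditional law given almost every $Y$. Hence the conditional characteristic function of $J^{-1/2}\sum_{j=0}^{J-1}\xi_j$ given $Y$ converges in probability to a non-random Gaussian one. The finite-dimensional limits of \eqref{linear} are therefore centred Gaussian, with covariance
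\begin{equation}\label{cov}
\E\,\mathbb G(s)\mathbb G(t)=\frac{\mu^2}\theta\sum_{j\in\Z}\E\,\Xi_0(s)\Xi_j(t)+(e^\theta-1)\Gamma(s)\Gamma(t).
\end{equation}

\medskip
\noindent\emph{Tightness.} By Lemma \ref{LemMax}, \eqref{moment} and \eqref{summable}, it suffices to treat, for fixed $k$ and $l$, the process
\[
t\mapsto J^{-1/2}\sum_{j=0}^{J-1}\overline W{}^k_{j,l}\1\{S_{j+l}-S_j\le t\}.
\]
Given $\epsilon>0$, partition $\R$ into finitely many points and open intervals $I$ with $\Pr(S_l\in I)\le\epsilon$. Let $D_l(I)$ be the proportion of $0\le j<J$ with $S_{j+l}-S_j\in I$. Lemma \ref{LemMax}, applied to these indices, bounds the conditional fourth moment of the oscillation on $I$, given $Y$, by a constant times $D_l(I)^2$. Also $\sum_ID_l(I)^2\le\max_ID_l(I)$, whose limit is at most $\epsilon$ by the ergodic theorem. Asymptotic tightness follows from the finite partition criterion \cite[Theorem 1.5.6]{VW96}. This proves the first assertion.

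\medskip
\noindent\emph{Centring at $F$.} Up to sign, $N_T(F_T-F)-J(D_1-F)$ is a sum of $|N_T-J|=O_{\Pr}(\sqrt n)$ consecutive centred indicators. By stationarity, the independence of $N_T$ and $Y$, and the Glivenko--Cantelli theorem, it is $o_{\Pr}(\sqrt n)$. Under the additional hypothesis, therefore,
\[
\sqrt n\,(F_T-F)=\theta^{-1/2}\sqrt J\,(D_1-F)+o_{\Pr}(1).
\]
The leading term depends on $Y$ only. By the conditional convergence above, it converges jointly with \eqref{linear}, and the limits are independent. \qed

\subsection{Proof of Theorem \ref{ThmJoint}}

Now let $k,l\in\N_0^d$, and write $|k|:=\sum_qk_q$ and $g_{k,l}:=\prod_qg_{k_q,l_q}$. For $k\ne0$ and $0\le i\le m-|k|$, divide the retained increments after the $i$-th into consecutive runs of lengths $k_1,\ldots,k_d$. Let $mP_{n,k}(t)$ count the $i$ for which the sums of these runs are at most $t_1,\ldots,t_d$, and let $P_{n,0}:=\1_{[0,\infty)^d}$. Define $D_l$ in the same way from runs of $l_1,\ldots,l_d$ jumps after index $j$, averaging over $0\le j<J$.

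Let $W^k_{j,l}$ count the points of $V^*$ at $j$ whose successors of orders $k_1,k_1+k_2,\ldots$ lie at $j+l_1,j+l_1+l_2,\ldots$. This variable has mean $g_{k,l}/\mu$, is at most $V_j^*$, and depends only on $V_j^*,\ldots,V^*_{j+|l|}$. Hence the first bound in \eqref{moment} holds with $\sigma_{k,l}:=(|l|+1)g_{k,l}^{1/16}$, and $\sum_l\sigma_{k,l}\lesssim|k|^{d+1}$. Since Lemma \ref{LemMax} covers $\R^d$, the proof of Lemma \ref{LemLag} gives $\norm{E_k}_4\lesssim|k|^{d+1}n^{-1/2}$.

Define the estimator as before, with \eqref{LP} replaced by
\[
\wnorm{H(g_\vartheta(z_1),\ldots,g_\vartheta(z_d))-z_1\cdots z_d}+n^{-1/2}\sum_k|k|^{2d+1}|c_k| .
\]
As $\sum_{k\ne0}|k|^{-4d}<\infty$, the proof of \eqref{oracle} bounds its risk by a constant times the infimum of this functional at $\vartheta=\theta$. If $|w_0|>1$, the choice $H=\Lambda(w_1)\cdots\Lambda(w_d)$ gives $O(n^{-1/2})$.

Otherwise we use Smolyak's sparse tensor product \cite{Sm63}. Take $H_1,H_2,\ldots$ from Lemma \ref{LemApprox} with $\delta=1/\log n$, and put $H_0:=0$ and $B_s:=H_s-H_{s-1}$. The $k$-th coefficient of $B_s$ is $O(e^{s(1-h)}R^{-k})$. Also $\wnorm{B_s\circ g}\lesssim\delta^{-2}e^{-sh}$ and $\sum_{s\ge1}B_s(g(z))=z$. With $s_*:=\lceil\frac12\log n\rceil$, let
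\[
H(w_1,\ldots,w_d):=\sum_{s_1+\dots+s_d\le s_*}B_{s_1}(w_1)\cdots B_{s_d}(w_d).
\]
The omitted products bound the first term of the functional by $O(\delta^{-2d}s_*^{d-1}e^{-s_*h})$. The second term is $O(n^{-1/2}s_*^d\,\delta^{-3d-1}e^{s_*(1-h)})$. Since $h=2\kappa+O(\delta)$, both are $O(n^{-\kappa}(\log n)^{4d+1})$. \qed

\begin{thebibliography}{99}\small
\bibitem{A93} L. Aizenberg. \emph{Carleman's Formulas in Complex Analysis}. Kluwer, 1993.
\bibitem{BMP24} D. Belomestny, E. Morozova and V. Panov. Decompounding under general mixing distributions. arXiv:2405.05419.
\bibitem{BP10} M. B{\o}gsted and S. M. Pitts. Decompounding random sums: a nonparametric approach. \emph{Ann. Inst. Statist. Math.} 62 (2010).
\bibitem{BG03} B. Buchmann and R. Gr\"ubel. Decompounding: an estimation problem for Poisson random sums. \emph{Ann. Statist.} 31 (2003).
\bibitem{CDLSS} X. Chen, A. De, C. H. Lee, R. A. Servedio and S. Sinha. Polynomial-time trace reconstruction in the smoothed complexity model. \emph{Proc. SODA}, 2021.
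\bibitem{C18} A. J. Coca. Efficient nonparametric inference for discretely observed compound Poisson processes. \emph{Probab. Theory Related Fields} 170 (2018). arXiv:1512.08472.
\bibitem{C18b} A. J. Coca. Adaptive nonparametric estimation for compound Poisson processes robust to the discrete-observation scheme. arXiv:1803.09849.
\bibitem{D13} C. Duval. Nonparametric estimation of a renewal reward process from discrete data. \emph{Math. Methods Statist.} 22 (2013).
\bibitem{HH80} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{H73} E. J. Hannan. Central limit theorems for time series regression. \emph{Z. Wahrsch. Verw. Gebiete} 26 (1973).
\bibitem{He65} A. Heller. On stochastic processes derived from Markov chains. \emph{Ann. Math. Statist.} 36 (1965).
\bibitem{J00} H. Jaeger. Observable operator models for discrete stochastic time series. \emph{Neural Comput.} 12 (2000).
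\bibitem{K26} E. Kennerland. Decompounding on compact symmetric spaces. arXiv:2604.15980.
\bibitem{MS22} K. Mazooji and I. Shomorony. Substring density estimation from traces. arXiv:2210.10917.
\bibitem{MS13} A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. \emph{Proc. FOCS}, 2013.
\bibitem{MSM85} S. Moran, M. Snir and U. Manber. Applications of Ramsey's theorem to decision tree complexity. \emph{J. ACM} 32 (1985).
\bibitem{NR09} M. H. Neumann and M. Rei\ss. Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli} 15 (2009).
\bibitem{NR12} R. Nickl and M. Rei\ss. A Donsker theorem for L\'evy measures. \emph{J. Funct. Anal.} 263 (2012).
\bibitem{NS19} R. Nickl and J. S\"ohl. Bernstein--von Mises theorems for statistical inverse problems II: compound Poisson processes. \emph{Electron. J. Stat.} 13 (2019).
\bibitem{PSW17} Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. \emph{Proc. COLT}, 2017. arXiv:1702.05574.
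\bibitem{PW19} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem{Sm63} S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math. Dokl.} 4 (1963).
\bibitem{S67} J. M. O. Speakman. Two Markov chains with a common skeleton. \emph{Z. Wahrsch. Verw. Gebiete} 7 (1967).
\bibitem{T15} M. Trabs. Information bounds for inverse problems with application to deconvolution and L\'evy models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 51 (2015).
\bibitem{VW96} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{W05} W. B. Wu. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102 (2005).
\end{thebibliography}

\end{document}
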